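# Positive definiteness of averaged Kendall's tau matrices under structural assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a $p\times p$ Kendall's tau matrix has constant off-diagonal blocks, van der Spek and Derumigny estimate it by averaging sample Kendall's taus in these blocks and keeping the sample values in the diagonal blocks. We ask when the result is positive semidefinite. Averaging no block, or every block, always gives a positive semidefinite matrix. We show that averaging only the off-diagonal blocks produces negative eigenvalues below a critical sample size, even when the model is correct. For a large class of copulas, including Gaussian, Student and factor models, this size has order $p/\Delta$, where $\Delta$ is the smallest eigenvalue of an explicit matrix indexed by the groups. It takes every polynomial order between $p$ and $p^2$, and exchangeable variables are a worst case. We determine the exact constant when the dimension is small relative to the sample size. For factor copulas with subgroups, we also find the exact threshold when the two are proportional. Finally, an entrywise negligible correction restores positivity and keeps the block structure.

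## 1 Introduction

Kendall's tau matrix of a random vector $X\in\mathbb R^p$ with continuous margins is $T=\mathbb E[\sigma\sigma^\top]$, where $\sigma=\operatorname{sign}(X-X')$ and $X'$ is an independent copy of $X$. It is positive semidefinite. So is the sample matrix $\widehat T$, the average of $\sigma\sigma^\top$ over all pairs among $n$ independent observations.

In high dimension, $\widehat T$ can be improved by grouping the variables. Perreault, Duchesne and Nešlehová [2] assume exchangeability within groups and average in all blocks. Their estimator is an average of permuted copies of $\widehat T$, so it remains positive semidefinite.

Van der Spek and Derumigny [1] only assume that the off-diagonal blocks are constant. Their *block*, *row*, *diagonal* and *random* estimators fill each such block with an average of all or some of its sample entries, and leave the diagonal blocks unchanged. They study positive definiteness of the population matrix, and their value at risk application inverts a covariance matrix built from the estimates. To our knowledge, whether the estimates are themselves positive semidefinite has not been examined.

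Existing results do not decide this.

- The Frobenius error is $O_P(p/\sqrt n)$, so $n\gg p^2$ suffices when $\lambda_{\min}(T)$ is bounded below. This gives no necessary condition.
- The criteria of [3, 4] check positivity on the matrix of block averages. They require diagonal blocks with constant row sums, which sample blocks lack.
- The spectral limits for $\widehat T$ in [5, 6] assume independence or a bounded $\|T\|$. Here $\|T\|$ has order $p$. Moreover, a limiting spectral distribution does not detect finitely many negative eigenvalues.

In this article we locate the transition. The mechanism is overfitting inside the groups. In a group of size $b$, weights summing to one can be fitted so that their in-sample variance falls below the population minimum by an amount of order $\min(b/n,1)$. A constant off-diagonal block assigns the same covariance to any two such combinations. This covariance eventually violates the Cauchy–Schwarz inequality.

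The underestimation of minimal risk is classical for sample covariance matrices [7], and portfolios based on Kendall's matrix are studied numerically in [8]. Our main task is to quantify it for Kendall's matrix under strong dependence.

Section 2 gives the order of the critical sample size, and its exact value when $p$ is small relative to $n$. Section 3 treats $p$ proportional to $n$. Section 4 corrects the estimators, and Section 5 works out examples. The Appendix contains all proofs.

*Notations.* The symbols $c,C$ denote positive constants independent of $n$, whose values may change. The vector of ones is $\mathbf 1$, $\|\cdot\|$ is the Euclidean or operator norm, and $\succeq$ is the Loewner order. A matrix is called *indefinite* if it has a negative eigenvalue. "W.h.p." means with probability tending to one.

## 2 The critical sample size

### 2.1 Assumptions

The law of $X$ may depend on $n$, and $p\to\infty$ as $n\to\infty$. Let $U_j$ be the uniform score of $X_j$.

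**Assumption A1 (Block structure).** The indices are partitioned into a fixed number $K\ge2$ of groups $\mathcal G_k$, of sizes $b_k\ge cp$. For $k\ne l$, all entries of $T$ in $\mathcal G_k\times\mathcal G_l$ equal $\tau_{kl}$. For each $k$, $\max_{l\neq k}|\tau_{kl}|\ge c$.

No structure is imposed on the diagonal blocks $T_k$. An **averaging estimator** is a symmetric matrix $\widetilde T$ whose diagonal blocks are the sample blocks $\widehat T_k$ and whose off-diagonal blocks are constant, with values $\widetilde\tau_{kl}=\tau_{kl}+O_P(n^{-1/2})$ in $[-1,1]$. The four estimators of [1] qualify, since they are unbiased with variance at most $2/n$.

**Assumption A2 (Idiosyncratic noise).** The $X_j$ are conditionally independent given a latent variable $F$, of any dimension. For every $\eta\in(0,1)$ there is $a\in(0,1)$, independent of $n$ and $j$, such that $q_j:=\mathbb P(U_j>1-\eta\mid F)$ satisfies $\mathbb P(q_j<a)\le\eta$.

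This holds for all Gaussian copulas with correlation matrix $\Sigma\succeq cI$: write $X=F+\sqrt c\,\varepsilon$ with $F\sim\mathcal N(0,\Sigma-cI)$. It holds for the corresponding Student copulas with fixed degrees of freedom, by including the mixing variable in $F$. It also holds for factor copulas built from finitely many fixed linking copulas with positive densities.

### 2.2 Reduction to a matrix indexed by the groups

For $B\succeq0$, put
$$s(B):=\min\{x^\top Bx:\ \mathbf 1^\top x=1\},$$
which equals $1/(\mathbf 1^\top B^{-1}\mathbf 1)$ when $B\succ0$. Let $A$ be symmetric, with diagonal blocks $A_k\succeq 0$ and constant off-diagonal blocks with values $a_{kl}$. Define the $K\times K$ matrix $\Lambda(A)$ with diagonal entries $s(A_k)$ and off-diagonal entries $a_{kl}$. Set
$$\Lambda:=\Lambda(T),\qquad \Delta:=\lambda_{\min}(\Lambda).$$

**Lemma 1.**

(i) $A\succeq0$ if and only if $\Lambda(A)\succeq0$. If $\Lambda(A)$ and all $A_k$ are positive definite, so is $A$.

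(ii) Under A1 and A2, $T\succeq cI$, $s(T_k)\ge c$ and $c/p\le\Delta\le1$.

Part (i) is elementary. For constant row sums it is the criterion of [3].

Let $w_k=s(T_k)\,T_k^{-1}\mathbf 1$ be the minimizing weights of group $k$, and let $R_k=w_k^\top\sigma_{\mathcal G_k}$.

**Assumption A3 (Moments).** $\mathbb E R_k^4\le C$ for every $k$.

This holds whenever $\|w_k\|_1\le C$, for instance if $w_k$ is nonnegative or $T_k$ has constant row sums.

### 2.3 Order of the critical sample size

**Theorem 2.** Assume A1 and A2, and let $\widetilde T$ be any averaging estimator.

(i) If $p/n\to\infty$, then for every sequence $\varepsilon_n\downarrow0$, w.h.p. $\lambda_{\min}(\widetilde T)<-\varepsilon_n\,p/n$.

(ii) If A3 holds and $n\Delta/p\to\infty$, then w.h.p. $\widetilde T$ is positive definite.

(iii) If A3 holds and $n\Delta/p\to0$, then w.h.p. $\widetilde T$ is indefinite.

Assumption A3 can be omitted when $\Delta\ge c$.

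By (i), the smallest eigenvalue tends to $-\infty$ when $p\gg n$. The theorem also applies to the oracle choice $\widetilde\tau_{kl}=\tau_{kl}$, so a more accurate estimator of the intergroup Kendall's tau does not help.

**Remark 3.** An indefinite $\widetilde T$ is not the Kendall's tau matrix of any random vector. The entrywise transform $\sin(\pi\widetilde T/2)$, used for elliptical models, is then indefinite too. Indeed, $\arcsin$ has nonnegative Taylor coefficients, so it preserves positive semidefiniteness by the Schur product theorem.

### 2.4 The exact constant

Define $h_k(X):=\mathbb E[R_k\,\sigma_{\mathcal G_k}\mid X]-s(T_k)\mathbf 1$ and
$$d_k:=4\,\mathbb E\big[h_k^\top T_k^{-1}h_k\big],\qquad D:=\operatorname{diag}(d_1,\dots,d_K),\qquad n_*:=\lambda_{\max}(\Lambda^{-1}D).$$
The quantity $d_k/n$ is an overfitting correction of the type found in Takeuchi's information criterion.

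It can be written with the concordance probabilities of [1]. Let $P_{j_1,j_2}$ be the probability that observations 1 and 2 are concordant in coordinates $(j_1,j_2)$. Let $Q_{j_1,j_2,j_3,j_4}$ be the probability that, in addition, observations 1 and 3 are concordant in $(j_3,j_4)$. Then
$$d_k=16\sum_{j_1,\dots,j_4\in\mathcal G_k}(T_k^{-1})_{j_1j_3}\,w_{k,j_2}w_{k,j_4}\,\big(Q_{j_1,j_2,j_3,j_4}-P_{j_1,j_2}P_{j_3,j_4}\big).$$

**Theorem 4.** Assume A1–A3 and $p\log p=o(n)$. Suppose that either

(a) $p^2/n\to\infty$, or

(b) $\widetilde T$ is the block estimator and every $T_k$ has constant row sums.

Then $cp\le d_k\le Cp$ for large $n$. If $\liminf n/n_*>1$, then w.h.p. $\widetilde T$ is positive definite. If $\limsup n/n_*<1$, then w.h.p. it is indefinite.

**Corollary 5.** Let $U_1,U_2,\dots$ be a fixed sequence, i.i.d. given $F$, satisfying A2 and having Kendall's tau $\tau>0$. Form $K$ groups of size $b$, and put $\omega:=16(Q_{1,2,1,3}-Q_{1,2,3,4})$. Then $\omega>0$. The block estimator is w.h.p. positive definite if
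$$\liminf \frac n{b^2}>\frac{\omega}{(1-\tau)^2},$$
and w.h.p. indefinite if $\limsup n/b^2<\omega/(1-\tau)^2$.

Thus fully exchangeable data require a sample size quadratic in the dimension. The constant $\omega$ is exactly the difference between the limiting variances of the row and block estimators in [1, Section 2.4].

## 3 The threshold in the proportional regime

When $\Delta$ is bounded below, the transition occurs with $p/n$ of order one. We compute it for groups made of subgroups, a pattern that [1] points out in stock returns.

**Assumption A4 (Subgroups).** The law $\nu$ of $F$ does not depend on $n$. Each $\mathcal G_k$ is divided into subgroups indexed by a fixed finite set $\mathcal A_k$. In subgroup $\alpha$, the distribution function of $U_j$ given $F=f$ is a fixed $G_\alpha(\cdot|f)$. The subgroup sizes satisfy $b_\alpha/p\to\gamma_\alpha>0$.

With $U\sim G_\alpha(\cdot|f)$, define
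$$m_\alpha(f,f'):=2\,\mathbb E\,G_\alpha(U|f')-1,\qquad c_\alpha(f;f',f''):=8\operatorname{Cov}\big(G_\alpha(U|f'),G_\alpha(U|f'')\big).$$
Let $C_{\alpha,f}$ be the operator on $L^2(\nu)$ with kernel $c_\alpha(f;\cdot,\cdot)$. It is a covariance operator with trace at most $2$.

The function $m_\alpha$ belongs to the space of antisymmetric functions in $L^2(\nu\otimes\nu)$. On this space, define the bounded positive semidefinite operator
$$(\mathcal C_\alpha\varphi)(f,f'):=\int\big[c_\alpha(f;f',f'')\varphi(f,f'')-c_\alpha(f';f,f'')\varphi(f',f'')\big]\,d\nu(f'').$$
Put $\delta_\alpha:=1-\|m_\alpha\|^2-\int\operatorname{tr}C_{\alpha,f}\,d\nu(f)$. For $\theta\ge0$, consider the equations
$$t_\alpha=\delta_\alpha+\int\operatorname{tr}\Big[C_{\alpha,f}\Big(I+\theta\sum_{\beta\in\mathcal A_k}\frac{\gamma_\beta}{t_\beta}C_{\beta,f}\Big)^{-1}\Big]d\nu(f),\qquad\alpha\in\mathcal A_k.\tag{1}$$
Writing $m_\pi=\sum_{\alpha\in\mathcal A_k}\pi_\alpha m_\alpha$ for real coefficients $\pi_\alpha$, set
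$$s_k(\theta):=\min_{\sum\pi_\alpha=1}\Big\langle m_\pi,\Big(I+\theta\sum_{\alpha\in\mathcal A_k}\frac{\gamma_\alpha}{t_\alpha}\mathcal C_\alpha\Big)^{-1}m_\pi\Big\rangle.\tag{2}$$
Let $\Lambda_\theta$ have diagonal entries $s_k(\theta)$ and off-diagonal entries $\tau_{kl}$, and let
$$\theta_*:=\sup\{\theta\ge0:\Lambda_\theta\succeq0\}.$$

**Theorem 6.** Assume A1, A2 and A4.

(i) System (1) has a unique positive solution. Each $s_k$ is strictly decreasing and tends to $0$ at infinity. The number $\theta_*$ is finite, and it is positive if and only if $\Lambda_0$ is nonsingular.

(ii) If $p/n\to\theta\in(0,\infty)$, then $s(\widehat T_k)\to s_k(\theta)$ in probability. Every averaging estimator is w.h.p. positive definite if $\theta<\theta_*$, and w.h.p. indefinite if $\theta>\theta_*$.

In particular, the threshold is the same for the block estimator and for its cheaper variants.

## 4 Restoring positivity

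Let $\widetilde T^+$ be a nearest matrix to $\widetilde T$, in the entrywise maximum norm, among correlation matrices with constant off-diagonal blocks. It is the solution of a semidefinite program. Projection in this norm, without the block constraint, was proposed in [9].

**Proposition 7.** Under A1–A3, if $n\Delta^2\to\infty$, then
$$\|\widetilde T^+-\widetilde T\|_{\max}=O_P\Big(\frac{\log p}{n\Delta}\Big).$$

If $\log p=o(\Delta\sqrt n)$, the correction is $o_P(n^{-1/2})$. Every entry then keeps its limit law at scale $\sqrt n$, even far beyond the threshold.

For $\Delta\ge c$ and $p\gg n$, the bound is optimal up to the logarithm. By Theorem 2(i), w.h.p. every positive semidefinite matrix differs from $\widetilde T$ by at least $\varepsilon_n/n$ in some entry.

## 5 Examples

### 5.1 Gaussian groups

Take two groups of size $b$, with a fixed intragroup Kendall's tau $\tau_0\in(0,1)$ and an intergroup value $\tau\in[c,\tau_0]$. Then $\Delta=\tau_0-\tau+(1-\tau_0)/b$. The choice $\tau_0-\tau\asymp p^{-\kappa}$, with $0\le\kappa\le1$, gives a critical sample size of order $p^{1+\kappa}$.

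### 5.2 A model with two regimes

Take two groups of size $b$, and let $F_1,F_2$ be uniform signs with correlation $\rho\in(0,1)$. In group $k$, let $U_j$ have conditional distribution function $u^2$ if $F_k=1$, and $2u-u^2$ if $F_k=-1$.

Then $m(1,-1)=2/3$, $\|m\|^2=2/9$ and $\tau_{12}=2\rho/9$. Up to the order of the two states,
$$C_f=\begin{pmatrix}1/3&1/5\\1/5&7/45\end{pmatrix},\qquad\delta=\frac{13}{45},\qquad \mathcal C m=\frac{14}{45}\,m.$$
With $x=\theta/(2t)$, Equations (1) and (2) become
$$\frac\theta2=\delta x+\operatorname{tr}\big[xC_f(I+xC_f)^{-1}\big],\qquad s_k(\theta)=\frac{2/9}{1+14x/45}.$$
Solving $s_k(\theta)=\tau_{12}$ and writing $y=1/\rho-1$, the critical value of $b/n$ is
$$\frac{\theta_*}2=\frac{13y}{14}+\frac{77y+12y^2}{49+77y+6y^2}.$$
It is about $1.60$ for $\rho=0.5$ and $0.25$ for $\rho=0.9$.

If all groups share one regime, Corollary 5 applies with $\tau=2/9$ and $\omega=\langle m,\mathcal Cm\rangle=28/405$. The critical sample size is then asymptotic to $4b^2/35$, which is about $410$ for $b=60$. For scale, the application in [1] has four groups of average size 60 and about two years of daily returns.

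### 5.3 The role of Assumption A2

Keep the regimes $F_1,F_2$, but let $U_j$ be uniform on $(1/2,1)$ if $F_k=1$ and on $(0,1/2)$ otherwise. Then A1 and A3 hold, $T\succeq I/2$ and $\tau_{12}=\rho/2$.

Two observations in different regimes are ordered alike in all coordinates of a group. Hence $s(\widehat T_k)\ge1/2-o_P(1)$, and w.h.p. $\widetilde T\succeq0$ however fast $p$ grows. So A2 cannot be replaced by a lower bound on $\lambda_{\min}(T)$.

## 6 Conclusion

Sample diagonal blocks become incompatible with constant off-diagonal blocks when $n$ falls below a critical value of order $p/\Delta$. Lemma 1 gives a direct check on any data set, and Proposition 7 removes the defect at no first-order cost in the entries. Two questions remain.

**Open problem 1.** Find the exact constant without A4 when $p$ lies between the orders $n/\log n$ and $n$. In this range Theorem 2 only gives the order.

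**Open problem 2.** Being a Kendall's tau matrix is stronger than being a correlation matrix [10]. Our negative results apply to this stronger property, but our positive results do not establish it. What is its critical sample size?

## References

[1] R. van der Spek and A. Derumigny. Fast estimation of Kendall's Tau and conditional Kendall's Tau matrices under structural assumptions. *Dependence Modeling*, 2025. arXiv:2204.03285.

[2] S. Perreault, T. Duchesne and J. G. Nešlehová. Detection of block-exchangeable structure in large-scale correlation matrices. *J. Multivariate Anal.* 169, 2019.

[3] O. Roustant, E. Padonou, Y. Deville, A. Clément, G. Perrin, J. Giorla and H. Wynn. Group kernels for Gaussian process metamodels with categorical inputs. *SIAM/ASA J. Uncertain. Quantif.* 8, 2020.

[4] M. Hofert and T. Koike. Compatibility and attainability of matrices of correlation-based measures of concordance. *ASTIN Bull.* 49, 2019.

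[5] A. S. Bandeira, A. Lodhia and P. Rigollet. Marčenko–Pastur law for Kendall's tau. *Electron. Commun. Probab.* 22, 2017.

[6] Z. Li, C. Wang and Q. Wang. On eigenvalues of a high-dimensional Kendall's rank correlation matrix with dependence. arXiv:2109.13624.

[7] N. El Karoui. High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. *Ann. Statist.* 38, 2010.

[8] T. Espana, V. Le Coz and M. Smerlak. Kendall correlation coefficients for portfolio optimization. arXiv:2410.17366.

[9] T. Zhao, K. Roeder and H. Liu. Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation. *J. Comput. Graph. Statist.* 23, 2014.

[10] A. J. McNeil, J. G. Nešlehová and A. D. Smith. On attainability of Kendall's tau matrices and concordance signatures. *J. Multivariate Anal.* 191, 2022.

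[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[12] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[13] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] R. D. Yates. A framework for uplink power control in cellular radio systems. *IEEE J. Sel. Areas Commun.* 13, 1995.

[16] M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020. arXiv:2006.10653.

## Appendix A. Proofs

Let $(F',X')$ be an independent copy of $(F,X)$, and put $m_j:=\mathbb E[\sigma_j\mid F,F']$. The sample is $(F_i,X_i)_{i\le n}$, and $\mathcal F$ is the $\sigma$-field generated by the $F_i$.

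We use two standard facts on U-statistics of order two. The variance is at most $2/n$ times that of the kernel. The statistic is an average of means of $\lfloor n/2\rfloor$ i.i.d. terms [11].

### A.1 Proof of Lemma 1

The minimum of $x^\top Ax$ over vectors with prescribed group sums $z\in\mathbb R^K$ is $z^\top\Lambda(A)z$. If $z=0$, then $x^\top Ax=\sum_kx_k^\top A_kx_k$. This proves (i).

By conditional independence,
$$T=\mathbb E[mm^\top]+\operatorname{diag}\big(\mathbb E(\sigma_j-m_j)^2\big).$$
Take $\eta=1/8$ in A2. Since $\mathbb Eq_j=1/8$, the event $a\le q_j\le1/2$ has probability at least $1/2$. If it occurs for both $F$ and $F'$, each value of $\sigma_j$ has conditional probability at least $a/2$. Hence
$$\mathbb E(\sigma_j-m_j)^2\ge a/4,\tag{3}$$
and $T\succeq cI$.

It follows that $z^\top\Lambda z\ge c\sum_kz_k^2/b_k$, so $\Delta\ge c/p$. Finally, $\Delta\le s(T_k)\le1$ and $s(T_k)s(T_l)\ge\tau_{kl}^2$, which gives $s(T_k)\ge c$. ∎

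### A.2 Auxiliary results

For calculations within one group we drop the index $k$. Thus $T,\widehat T,b,w,R,h$ refer to that group, $s=s(T)$ and $\widehat s=s(\widehat T)$. Note that $\mathbb ER^2=s\le1$, $\|w\|\le C$ and $\mathbb E\|h\|^2\le b$.

Put $e:=\widehat Tw-s\mathbf 1$. It is the centered U-statistic with kernel $R\sigma$, so
$$\mathbb E\|e\|^2\le\frac{2b}n,\qquad \mathbb E(w^\top e)^2\le\frac{2\,\mathbb ER^4}n.\tag{4}$$
Hoeffding's decomposition gives
$$e=\frac2n\sum_ih(X_i)+e^\circ,\qquad \mathbb E\|e^\circ\|^2\le \frac{Cb}{n^2}.\tag{5}$$
Also $w^\top\widehat Tw=s+w^\top e$, and
$$\widehat s=w^\top\widehat Tw+\min_{\mathbf 1^\top z=0}\big(2e^\top z+z^\top\widehat Tz\big).\tag{6}$$

Let $M=\binom n2$, and let $S$ be the $M\times b$ matrix with unit columns
$$S_j=M^{-1/2}\big(\operatorname{sign}(X_{ij}-X_{i'j})\big)_{i<i'},$$
so that $\widehat T=S^\top S$. Write $\mu_j=\mathbb E[S_j\mid\mathcal F]$, $\xi_j=S_j-\mu_j$ and $\Gamma_j=\mathbb E[\xi_j\xi_j^\top\mid\mathcal F]$. Let $\Xi$ have columns $\xi_j$. Given $\mathcal F$, these columns are independent, with $\|\xi_j\|\le2$ and $\operatorname{tr}\Gamma_j\le1$.

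**Lemma 8.** For a symmetric matrix $A$, a vector $u$ and $x>0$,
$$\mathbb P\big(|\xi_j^\top A\xi_j+u^\top\xi_j-\operatorname{tr}(A\Gamma_j)|>x\mid\mathcal F\big)\le2\exp\Big(-\frac{cnx^2}{(\|A\|+\|u\|)^2}\Big).$$
In particular, $\|\Gamma_j\|\le C/n$ and $\mathbb E[(u^\top\xi_j)^4\mid\mathcal F]\le C\|u\|^4/n^2$.

*Proof.* We use [12, Theorem 6.7]. Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th one. If $\sum_i(Z-Z_i)^2\le V$ for a constant $V$, then $\mathbb P(Z-\mathbb EZ>x)\le e^{-x^2/(2V)}$.

Take $Z=\xi_j^\top A\xi_j+u^\top\xi_j$. Changing $X_{ij}$ changes $\xi_j$ by a vector $\zeta_i$ supported on the pairs containing $i$, with $\|\zeta_i\|^2\le8/n$. It changes $Z$ by $(2A\xi_j+u)^\top\zeta_i+\zeta_i^\top A\zeta_i$. Each pair contains two indices, so the squared changes sum to at most
$$\frac{32}n\|2A\xi_j+u\|^2+\frac{128}n\|A\|^2.$$
Apply the inequality to $Z$ and $-Z$. ∎

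**Lemma 9.** If $b=o(n)$, then w.h.p. $\widehat T\succeq cI$.

*Proof.* We follow the decoupling argument for independent columns in [13]. Condition on $\mathcal F$. By Lemma 8, $u^\top\Xi x$ is sub-Gaussian with variance parameter $C/n$ for unit vectors $u,x$. A union bound over two $1/4$-nets, each of size at most $9^b$, gives
$$\mathbb E\|P\,\Xi_J\|\le C\sqrt{b/n}.\tag{7}$$
Here $P$ is any fixed orthogonal projector of rank at most $b$, and $\Xi_J$ is $\Xi$ with the columns outside $J$ set to zero.

The off-diagonal part $H$ of $\Xi^\top\Xi$ is four times the average of $\Xi_J^\top\Xi_{J^c}$ over all subsets $J$. Condition also on $\Xi_{J^c}$, and apply (7) with $P$ the projector on its range. This yields
$$\mathbb E\|H\|\le C\sqrt{b/n}\;\mathbb E\|\Xi\|\le C\sqrt{b/n}\,(4+\mathbb E\|H\|)^{1/2},$$
so $\|H\|=o_P(1)$.

Now let $P$ project on the span of the $\mu_j$. Since $\|Sx\|\ge\|(I-P)\Xi x\|$,
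$$\lambda_{\min}(\widehat T)\ge\min_j\|\xi_j\|^2-\|H\|-\|P\,\Xi\|^2.$$
The last term is $o_P(1)$ by (7). Unconditionally, $\|\xi_j\|^2$ is a U-statistic with bounded kernel, and its mean is bounded below by (3). Hoeffding's inequality and a union bound finish the proof. ∎

The next lemma constructs the directions of overfitting. For $\eta,a,q_j$ as in A2, define
$$g_j:=1_{\{q_j\ge a\}}\Big(1-\frac{1_{\{U_j>1-\eta\}}}{q_j}\Big),\qquad \widetilde m_j:=\tfrac12\,\mathbb E[(g_j+g_j')\sigma_j\mid F,F'],$$
where primes refer to $(F',X')$. Given $F$, the $g_j$ are independent and centered, with absolute values and variances at most $1/a$.

**Lemma 10.** We have $|\widetilde m_j-m_j|\le2$ and $\mathbb E(\widetilde m_j-m_j)^2\le10\eta$. If $\eta$ is a sufficiently small constant, then $\mathbb E[g^\top h]\ge cb$ for large $n$.

*Proof.* If $q_j,q_j'\ge a$, then
$$m_j-\widetilde m_j=\tfrac12\mathbb E[\sigma_j\mid F,F',U_j>1-\eta]+\tfrac12\mathbb E[\sigma_j\mid F,F',U_j'>1-\eta].$$
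The two expectations lie in $[1-2q_j',1]$ and $[-1,-1+2q_j]$. Hence $|m_j-\widetilde m_j|\le\max(q_j,q_j')$, whose square has mean at most $2\eta$.

The complementary event has probability at most $2\eta$. On it, one of $g_j,g_j'$ vanishes. Since $\mathbb E[|g_j|\mid F]\le2$, we then have $|\widetilde m_j|\le1$. This proves the first two bounds.

Put $Y_j=\sum_{l\ne j}w_lm_l=\mathbb E[R\mid F,F']-w_jm_j$. The kernel $\sigma_jR$ is symmetric and $\sigma_j^2=1$. Conditional independence therefore gives
$$\mathbb E[g_jh_j]=\tfrac12\mathbb E[(g_j+g_j')\sigma_jR]=\mathbb E[\widetilde m_jY_j],\qquad s=\mathbb E[\sigma_jR]=\mathbb E[m_jY_j]+w_j.$$
Hence $|\mathbb E[g_jh_j]-s|\le\sqrt{10\eta s}+3|w_j|$. By Lemma 1, we can fix $\eta\le s/40$ for all $n$. Summing over $j$ gives $\mathbb E[g^\top h]\ge bs/2-C\sqrt b$. ∎

### A.3 Proof of Theorem 2

Let $g^{(i)}$ be the vector $g$ for observation $i$. Put $v=\frac12\sum_ig^{(i)}$ and $\bar v=\mathbf 1^\top v/b$. Given $\mathcal F$, the pairs $(v_j,S_j)$ are independent, and $v_j$ is centered with variance at most $n/a$. The coordinates of $\mathbb E[v_jS_j\mid\mathcal F]$ are $M^{-1/2}\widetilde m_j(F_i,F_{i'})$. In particular,
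$$\mathbb E\bar v^2\le \frac{n}{ab},\qquad\mathbb E\|Sv/b\|^2\le 9+\frac{n}{ab}.\tag{8}$$

*Proof of (i).* Let $x=(\mathbf 1-v)/b$ and $\lambda=\varepsilon_np/n$. By (8), $\mathbf 1^\top x\to1$ in probability. Separating the conditional mean and variance of $Sx$, and using Lemma 10,
$$\mathbb E\big[x^\top(\widehat T+\lambda I)x\big]\le10\eta+(1+\lambda)\frac{1+n/a}b=10\eta+o(1).$$
Since $\eta$ is arbitrary, $s(\widehat T_k+\lambda I)\to0$ in probability for every $k$. Thus the diagonal of $\Lambda(\widetilde T+\lambda I)$ tends to zero, while its largest off-diagonal entry in absolute value stays away from zero. By Lemma 1, w.h.p. $\widetilde T+\lambda I$ is indefinite.

*Proof of (ii).* Here $p=o(n)$. Equations (4) and (6) and Lemma 9 give, w.h.p.,
$$\widehat s\ge s+w^\top e-C\|e\|^2=s-O_P(n^{-1/2}+p/n).$$
Both error terms are $o(\Delta)$, because $n\Delta^2\ge cn\Delta/p\to\infty$. Hence w.h.p. $\Lambda(\widetilde T)\succ0$, and Lemmas 1 and 9 conclude.

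If $\Delta\ge c$, we can do without A3. Indeed $R^2\le Cb$ implies $\mathbb ER^4\le Cb$, so $w^\top e=o_P(1)$ by (4).

*Proof of (iii).* Passing to subsequences and using (i), we may assume $p\le Cn$. This case cannot occur if $\Delta\ge c$.

Fix $\eta$ as in Lemma 10. By (5) and $\mathbb E\|v\|^2\le Cnb$,
$$\frac{v^\top e}b=\frac1{bn}\sum_{i,i'}g^{(i)\top}h(X_{i'})+O_P(n^{-1/2}).$$
The terms with $i=i'$ have total mean $\mathbb E[g^\top h]/b\ge c$ and total variance at most $\mathbb E[\|g\|^2\|h\|^2]/(b^2n)\le C/n$.

The other terms are centered, and uncorrelated unless they have the same unordered pair of indices. Since $\mathbb E[gg^\top]\preceq I/a$, their sum has variance at most $2\,\mathbb E\|h\|^2/(ab^2)\le C/b$. Thus $v^\top e/b\ge c-o_P(1)$.

Let $z=v/b-\bar vw$, so that $\mathbf 1^\top z=0$. By (4) and (8), $e^\top z\ge c-o_P(1)$ and $z^\top\widehat Tz=O_P(n/p)$. Minimizing (6) over multiples of $z$ gives, w.h.p.,
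$$\widehat s\le s+w^\top e-\frac{(e^\top z)^2}{z^\top\widehat Tz}\le s+O_P(n^{-1/2})-\frac{p}{nV_n},$$
where $0<V_n=O_P(1)$. This holds for every group. Since $c/p\le\Delta=o(p/n)$, we also have $n^{-1/2}=o(p/n)$. Hence w.h.p. $\lambda_{\min}(\Lambda(\widetilde T))<0$. ∎

### A.4 Proofs of Theorem 4 and Corollary 5

The bound $d\le Cb$ follows from $T\succeq cI$. Conversely, Lemma 10 and the Cauchy–Schwarz inequality give
$$c^2b^2\le(\mathbb E[g^\top h])^2\le\mathbb E[g^\top Tg]\;\mathbb E[h^\top T^{-1}h]\le\frac ba\cdot\frac d4.$$

We use the following covariance bound [14, Theorem 5.6.1]. For $N$ i.i.d. vectors $x_i\in\mathbb R^b$ with second moment $I$ and $\|x_i\|^2\le Cb$,
$$\mathbb E\Big\|\frac1N\sum_ix_ix_i^\top-I\Big\|\le C'\Big(\sqrt{\frac{b\log b}N}+\frac{b\log b}N\Big).$$
It applies to $T^{-1/2}\sigma$. Writing $\widehat T$ as an average of i.i.d. means and using convexity, we get $\|T^{-1/2}\widehat TT^{-1/2}-I\|=o_P(1)$. So w.h.p. $\widehat T\succ0$, and (6) becomes
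$$\widehat s=w^\top\widehat Tw-(1+o_P(1))\big(e^\top T^{-1}e-(w^\top e)^2/s\big).\tag{9}$$
By (4), $(w^\top e)^2=o_P(b/n)$.

Let $y_i=T^{-1/2}h(X_i)$ and $\Omega=\mathbb E[y_1y_1^\top]$, so that $\operatorname{tr}\Omega=d/4$. Assumption A3 gives $\mathbb E\|y_1\|^4\le Cb^2$. For a unit vector $u$, the variable $W=u^\top T^{-1/2}\sigma$ satisfies $\mathbb EW^2=1$ and $W^2\le Cb$. Therefore
$$u^\top\Omega u\le\mathbb E[R^2W^2]\le C\sqrt b,\qquad\text{so}\qquad\operatorname{tr}\Omega^2\le Cb^{3/2}.$$
Separating diagonal and off-diagonal terms,
$$\Big\|\frac2n\sum_iy_i\Big\|^2=\frac dn+O_P\Big(\frac b{n^{3/2}}\Big)+O_P\Big(\frac{b^{3/4}}n\Big).$$
With (5) and (9), this yields
$$\Lambda(\widetilde T)=\widehat L-\frac Dn+o_P\Big(\frac pn\Big),$$
where $\widehat L$ has diagonal entries $w_k^\top\widehat T_kw_k$ and off-diagonal entries $\widetilde\tau_{kl}$.

In case (a), $\widehat L-\Lambda=O_P(n^{-1/2})=o_P(p/n)$.

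In case (b), $w_k=\mathbf 1/b_k$. Then $\widehat L$ is the U-statistic with kernel $\mathbf R\mathbf R^\top$, where $\mathbf R=(R_1,\dots,R_K)^\top\in[-1,1]^K$, and its mean is $\Lambda$. Hence
$$\mathbb E\|\Lambda^{-1/2}\widehat L\Lambda^{-1/2}-I\|^2\le\frac2n\,\mathbb E\|\Lambda^{-1/2}\mathbf R\|^4\le\frac{2K^2}{n\Delta}\to0.$$

In both cases, for every $\varepsilon>0$, w.h.p.
$$(1-\varepsilon)\Lambda-(1+\varepsilon)\frac Dn\preceq\Lambda(\widetilde T)\preceq(1+\varepsilon)\Lambda-(1-\varepsilon)\frac Dn.$$
Theorem 4 follows from Lemma 1 and the definition of $n_*$.

In Corollary 5, $\Lambda=\tau\mathbf 1\mathbf 1^\top+(1-\tau)I/b$ and $D=dI$. The matrix $4\operatorname{Cov}(h)$ is exchangeable, and the difference between its diagonal and off-diagonal entries tends to $\omega$. Splitting $\mathbb R^b$ into the span of $\mathbf 1$ and its orthogonal complement gives $d/b\to\omega/(1-\tau)$. Thus $\omega>0$ and $n_*\sim\omega b^2/(1-\tau)^2$.

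Theorem 4(b) applies along subsequences with $p\log p=o(n)$. Along subsequences with $n\le Cp\log p$, Theorem 2(iii) applies. ∎

### A.5 Proof of Theorem 6

Fix a group. The quantities $\mu_j,\Gamma_j$ depend only on the subgroup, and we write $\mu_\alpha,\Gamma_\alpha$ and $\mu_\pi=\sum\pi_\alpha\mu_\alpha$. Since $\nu$ is fixed, we may use one infinite sequence $F_1,F_2,\dots$ for all $n$. Steps 2 to 4 hold conditionally on almost every such sequence.

**Step 1: positivity of $\delta_\alpha$ and uniqueness.** Given $F,F'$, decompose $\sigma_j-m_\alpha$ into a centered function of $U_j$, a centered function of $U_j'$, and a degenerate remainder. The first two terms each have mean square $\frac12\int\operatorname{tr}C_{\alpha,f}\,d\nu$. So $\delta_\alpha$ is the mean square of the remainder.

By A2, almost every $G_\alpha(\cdot|f)$ charges every neighborhood of $1$. It has no atom at $1$, because $U_j$ is uniform. Draw $u_1,u_3$ from $G_\alpha(\cdot|f)$ and $u_2,u_4$ from $G_\alpha(\cdot|f')$, independently. With positive probability $u_1<u_2<u_3<u_4$, and then
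$$\operatorname{sign}(u_1-u_2)-\operatorname{sign}(u_1-u_4)-\operatorname{sign}(u_3-u_2)+\operatorname{sign}(u_3-u_4)=-2.$$
This expression would vanish almost surely if the remainder were zero. Thus $\delta_\alpha>0$.

Remainders of different pairs are conditionally uncorrelated with each other and with all linear terms. Consequently,
$$\Gamma_\alpha\succeq\Gamma_\alpha^\circ,\qquad 0\preceq\Gamma^\circ_\alpha\preceq I/M,\qquad\operatorname{tr}\Gamma_\alpha^\circ\to\delta_\alpha\ \text{ a.s.},\tag{10}$$
where $\Gamma_\alpha^\circ$ is the diagonal covariance matrix of the remainders in $S_j$.

For uniqueness we use the comparison argument of [15]. Write (1) as $t=\Phi_\theta(t)$. The map $\Phi_\theta(t)$ is nondecreasing in $t$ and nonincreasing in $\theta$. For $\kappa>1$ it satisfies $\Phi_\theta(\kappa t)<\kappa\Phi_\theta(t)$ in every coordinate, because $\delta_\alpha>0$ and $(I+B/\kappa)^{-1}\preceq\kappa(I+B)^{-1}$ for $B\succeq0$.

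Let $t,t'$ be positive solutions for $\theta\le\theta'$. If $\kappa=\max_\alpha t'_\alpha/t_\alpha>1$, then $t'\le\Phi_\theta(\kappa t)<\kappa t$, a contradiction. So $t'\le t$. A positive solution is therefore unique and nonincreasing in $\theta$. By (1), it satisfies $\delta_\alpha\le t_\alpha\le1$.

**Step 2: limits of the conditional covariances.** We claim that
$$\mu_\alpha^\top(n\Gamma_{\alpha_1})\cdots(n\Gamma_{\alpha_\ell})\mu_\beta\to\langle m_\alpha,\mathcal C_{\alpha_1}\cdots\mathcal C_{\alpha_\ell}m_\beta\rangle\qquad(\ell\ge0),$$
$$\frac1n\operatorname{tr}\big[(n\Gamma_{\alpha_1})\cdots(n\Gamma_{\alpha_\ell})\big]\to\int\operatorname{tr}\big[C_{\alpha_1,f}\cdots C_{\alpha_\ell,f}\big]d\nu(f)\qquad(\ell\ge2).$$

Identify $\mathbb R^M$ with antisymmetric arrays, so that each pair can be given either orientation. The entry of $n\Gamma_\alpha$ between disjoint pairs is zero. Between $(i,i')$ and $(i,i'')$, with $i'\ne i''$, it is $c_\alpha(F_i;F_{i'},F_{i''})/(n-1)$. Diagonal entries are at most $2/(n-1)$.

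The first expression is a sum of terms of size $O(n^{-\ell-2})$ over sequences of $\ell+1$ pairs in which consecutive pairs intersect. Sequences with fewer than $\ell+2$ distinct indices contribute $O(1/n)$. In the others, each step keeps one of the two indices and replaces the other by a new one. These two choices give the two terms defining $\mathcal C_\alpha$. The strong law for U-statistics proves the first claim.

The second expression is a sum of terms of size $O(n^{-\ell-1})$ over cyclic sequences of $\ell$ pairs. Only sequences with $\ell+1$ distinct indices matter, and their pairs are the distinct edges of a tree. This tree must be a star. Otherwise, some edge separates the other edges into two nonempty classes, and the cyclic sequence has to visit it twice. Orienting the edges away from the center and applying the strong law proves the second claim.

Moreover, $\operatorname{tr}\Gamma_\alpha\to\delta_\alpha+\int\operatorname{tr}C_{\alpha,f}\,d\nu$, and $\|n\Gamma_\alpha\|\le C$ by Lemma 8. We can therefore approximate $z\mapsto1/(1+z)$ uniformly by polynomials on a fixed interval. Whenever $0\le x_{\alpha,n}\to x_\alpha$, the matrix $N=\sum_\alpha x_{\alpha,n}\,n\Gamma_\alpha$ satisfies
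$$\mu_\alpha^\top(I+N)^{-1}\mu_\beta\to\Big\langle m_\alpha,\Big(I+\sum_{\alpha'} x_{\alpha'}\mathcal C_{\alpha'}\Big)^{-1}m_\beta\Big\rangle,\tag{11}$$
$$\operatorname{tr}\big[\Gamma_\alpha(I+N)^{-1}\big]\to\delta_\alpha+\int\operatorname{tr}\Big[C_{\alpha,f}\Big(I+\sum_\beta x_\beta C_{\beta,f}\Big)^{-1}\Big]d\nu(f).\tag{12}$$

**Step 3: the residual projector.** We adapt the leave-one-out argument of [16], with Lemma 8 and (10) replacing its Hanson–Wright and stable rank assumptions.

Fix $L\ge0$. Constants in this step may depend on $L$. For $j$ in subgroup $\alpha$, set
$$y_j=\big(\xi_j,\;Ln^{-1/2}\mathbf e_\alpha\big)\in\mathbb R^M\oplus\mathbb R^{\mathcal A_k},\qquad B_j=\mathbb E[y_jy_j^\top]=\Gamma_\alpha\oplus\frac{L^2}n\mathbf e_\alpha\mathbf e_\alpha^\top,$$
where $\mathbf e_\alpha$ is a basis vector. The added coordinates will control the sums of the weights in Step 4. Up to constants, the bounds of Lemma 8 hold for $y_j$, with $B_j$ in place of $\Gamma_j$.

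Let $\Pi$ project on the orthogonal complement of all the $y_j$. Let $\Pi_j$ be the same projector with $y_j$ omitted, and put $r_j=y_j^\top\Pi_jy_j$. By (10), for large $n$,
$$\operatorname{tr}(B_jP)\ge\operatorname{tr}\Gamma_\alpha^\circ-b/M\ge \delta_\alpha/2\tag{13}$$
for every orthogonal projector $P$ of corank at most $b$. By Lemma 8, the event $\mathcal E=\{\min_jr_j\ge c\}$ fails with probability at most $2be^{-cn}$.

We have $\Pi_j-\Pi=\Pi_jy_jy_j^\top\Pi_j/r_j$, read as zero if $r_j=0$. This is a projector of rank at most one. Hence, for unit $u$,
$$|\operatorname{tr}[B_l(\Pi_j-\Pi)]|\le\frac Cn,\qquad\mathbb E\big(u^\top(\Pi_j-\Pi)u\big)^2\le\frac C{n^2},\qquad\|\mathbb E(\Pi_j-\Pi)\|\le\frac Cn.$$
By the Efron–Stein inequality, $u^\top\Pi u$ and $\operatorname{tr}(B_l\Pi)$ have variances at most $C/n$.

Put $\bar t_j=\mathbb E\operatorname{tr}(B_j\Pi)$. It depends only on the subgroup, and lies in $[c,C]$ by (13). Lemma 8 and the preceding bounds give $\mathbb E(r_j-\bar t_j)^2\le C/n$.

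On $\mathcal E$,
$$I-\Pi=\sum_j\frac{y_jy_j^\top\Pi_j}{r_j},$$
since both sides fix every $y_l$ and vanish on their orthogonal complement. Test this identity against unit vectors $u,u'$, and replace $r_j$ by $\bar t_j$. By Hölder's inequality, the expected error is at most
$$C\sum_j\|u^\top y_j\|_{L^4}\,\|y_j^\top\Pi_ju'\|_{L^4}\,\|r_j-\bar t_j\|_{L^2}+Cb\,\mathbb P(\mathcal E^c)\le Cn^{-1/2}.$$
By independence, $\mathbb E[y_jy_j^\top\Pi_j]=B_j\mathbb E\Pi_j=B_j\mathbb E\Pi+O(n^{-2})$ in operator norm. Therefore
$$\Big\|\mathbb E\Pi-\Big(I+\sum_jB_j/\bar t_j\Big)^{-1}\Big\|\le Cn^{-1/2}.$$
The inverse is block diagonal. Its first block is $(I+N)^{-1}$ with $x_{\alpha,n}=b_\alpha/(n\bar t_\alpha)$.

Take the trace against $B_j$, recalling that $\operatorname{tr}B_j\le C$. By (12), every limit point of $\bar t$ solves (1). This proves existence, and by Step 1, $\bar t$ converges to the solution. Equation (11) and the variance bound now give, for every $\pi$ and $L$,
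$$(\mu_\pi,0)^\top\Pi\,(\mu_\pi,0)\to\langle m_\pi,(I+\mathcal B_\theta)^{-1}m_\pi\rangle\quad\text{in probability},\tag{14}$$
where $\mathcal B_\theta=\theta\sum_\alpha\gamma_\alpha\mathcal C_\alpha/t_\alpha$.

**Step 4: the limit of $\widehat s$.** For the lower bound, take $L=0$. If $x$ has subgroup sums $\pi$, then
$$\|Sx\|^2=\|\mu_\pi+\Xi x\|^2\ge\mu_\pi^\top\Pi\mu_\pi.$$
These quadratic forms in the finite-dimensional vector $\pi$ converge by (14). They vanish on the null space $\{\pi:m_\pi=0\}$ of their limit. Outside this space, their ratio to the limit therefore tends to one uniformly. Thus $\widehat s\ge s_k(\theta)-o_P(1)$.

For the upper bound, fix a minimizer $\pi$ in (2), and take $L>0$. The left side of (14) equals
$$\min_z\Big(\|\mu_\pi+\Xi z\|^2+\frac{L^2}n\sum_\alpha z_{(\alpha)}^2\Big),$$
where $z_{(\alpha)}$ is the sum of $z$ over subgroup $\alpha$. Comparison with $z=0$ shows that a minimizer satisfies $|z_{(\alpha)}|\le\|\pi\|_1\sqrt n/L$.

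Put $x_j=z_j+(\pi_\alpha-z_{(\alpha)})/b_\alpha$ for $j$ in subgroup $\alpha$. Then $\mathbf 1^\top x=1$ and
$$Sx=\mu_\pi+\Xi z+\sum_\alpha(\pi_\alpha-z_{(\alpha)})\,\bar\xi_\alpha,$$
where $\bar\xi_\alpha$ is the subgroup average of the $\xi_j$. Since $\mathbb E\|\bar\xi_\alpha\|^2\le1/b_\alpha$, the last sum has expected norm at most $C(n^{-1/2}+1/L)$, with $C$ independent of $L$. Letting $n\to\infty$ and then $L\to\infty$ gives $\widehat s\le s_k(\theta)+o_P(1)$.

We also need $\widehat T\succ0$. Let $P$ project on the orthogonal complement of $\mu_j$ and of all $S_l$ with $l\ne j$. By (13) and Lemma 8, $PS_j=P\xi_j\ne0$ with probability at least $1-2e^{-cn}$. Hence w.h.p. the columns of $S$ are linearly independent.

**Step 5: the threshold.** We first show that $m_\alpha$ is orthogonal to $\ker\mathcal C_\alpha$. For antisymmetric $\varphi$ and $j$ in subgroup $\alpha$,
$$\langle\varphi,\mathcal C_\alpha\varphi\rangle=4\,\mathbb E\operatorname{Var}\big(\mathbb E[\varphi(F,F')\sigma_j\mid F,U_j]\;\big|\;F\big).$$
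If this vanishes, the inner expectation depends only on $F$, so $\mathbb E[g_j\varphi\sigma_j]=0$. Since $\varphi\sigma_j$ is symmetric, $\langle\varphi,\widetilde m_j\rangle=0$. Letting $\eta\to0$ in Lemma 10 gives $\langle\varphi,m_\alpha\rangle=0$.

Since $t_\alpha\le1$, the spectral theorem now yields
$$s_k(\theta)\le\langle m_\alpha,(I+\theta\gamma_\alpha\mathcal C_\alpha)^{-1}m_\alpha\rangle\to0\qquad(\theta\to\infty).$$
Since $t_\alpha\ge\delta_\alpha$, we have $\|\mathcal B_\theta\|\le C\theta$, so $s_k$ is continuous at $0$.

Suppose that $\sum\pi_\alpha=1$. Then $m_\pi\ne0$, because $\langle m_\pi,m_\beta\rangle=\tau_{kl}$ for $\beta\in\mathcal A_l$, $l\ne k$, and one of these values is nonzero. Moreover, $m_\pi\notin\bigcap_\alpha\ker\mathcal C_\alpha$, since otherwise it would be orthogonal to itself. So $\mathcal B_\theta m_\pi\ne0$ for $\theta>0$.

By Step 1, $\mathcal B_{\theta'}\succeq(\theta'/\theta)\mathcal B_\theta$ for $\theta'>\theta>0$. Evaluating (2) at $\theta'$ with a vector $\pi$ that is optimal at $\theta$ gives $s_k(\theta')<s_k(\theta)$. The same evaluation gives $s_k(\theta')<s_k(0)$.

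Thus $\Lambda_\theta$ is strictly decreasing in the Loewner order. It starts at $\Lambda_0\succeq0$, the Gram matrix of the optimal functions $m_\pi$ of the $K$ groups. It tends to a nonzero matrix with zero diagonal. With continuity at $0$, this proves (i).

It also shows that $\Lambda_\theta\succ0$ for $\theta<\theta_*$ and that $\Lambda_\theta$ is indefinite for $\theta>\theta_*$. By Step 4, $\Lambda(\widetilde T)\to\Lambda_\theta$ in probability, and Lemma 1 proves (ii). ∎

### A.6 Proof of Proposition 7

Write $e$ as an average of centered means of $\lfloor n/2\rfloor$ i.i.d. copies of $R\sigma$. Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\|e\|_\infty\le C\sqrt{\mathbb ER^2\,\frac{\log p}n}\le C\sqrt{\frac{\log p}n}.$$

Let $A$ be obtained from $\widetilde T$ by adding $2e_ke_k^\top/\Delta$ to the $k$th diagonal block, where $e_k$ is the vector $e$ of group $k$. Within a group, if $\mathbf 1^\top x=1$, then
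$$x^\top\widehat Tx\ge2x^\top\widehat Tw-w^\top\widehat Tw=s-w^\top e+2e^\top x.$$
Since $2e^\top x+2(e^\top x)^2/\Delta\ge-\Delta/2$, Equation (4) gives
$$\lambda_{\min}(\Lambda(A))\ge\Delta/2-O_P(n^{-1/2}).$$
So w.h.p. $A\succeq0$.

Put $\beta=2\max_k\|e_k\|_\infty^2/\Delta$. Raise all diagonal entries of $A$ to $1+\beta$, and divide the matrix by $1+\beta$. The result is a correlation matrix with constant off-diagonal blocks. Each of its entries lies within $2\beta=O_P(\log p/(n\Delta))$ of the corresponding entry of $\widetilde T$. ∎
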